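# Selective Sampling and Imitation Learning from a Crowd via Unequal Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selective sampling and interactive imitation learning (IL) from $M$ noisy experts, where the goal is to play the most likely action under the average of their opinions. The experts may be unrelated members of a general function class. The known guarantee has regret linear in $M$ and uses a number of labels quadratic in $M$. We remove both dependencies. For any context sequence fixed in advance, our algorithm attains the *single-expert* regret and label bounds of Sekhari, Sridharan, Sun and Wu (2023), up to logarithmic factors that do not involve $M$. The same holds for IL. The algorithm ranks randomly drawn experts and consults the $i$-th at a rate of about $1/i$.

We also determine the exact price of a crowd. With i.i.d. contexts, $n$ labels and a class of log-cardinality $d\gtrsim\log^2 n$, the minimax regret per round is $\Theta\big(\sqrt{d\log(2\min\{M,n/d\})/n}\big)$. Unequal workloads are necessary for this rate. In a large crowd, equal shares cannot beat $(d/n)^{1/3}$, and asking each expert once cannot beat $(d/n)^{1/4}$. If the contexts can react to who has been consulted, no learner beats $(d/n)^{1/4}$.

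## 1 Introduction

When experts disagree, a natural target for a learner is their combined opinion. Sekhari et al. (2023) formalize this for selective sampling and IL with general function approximation. Each of $M$ experts draws noisy labels from its own model, a known rule aggregates the $M$ label distributions, and the learner competes with the most likely action under the aggregate. Their algorithm learns every expert, and each of its queries goes to all of them. Its label bound is therefore $M^2$ times the bound for one expert. We ask how much of this cost is real: *is a crowd harder to imitate than one of its members?*

Consider their first aggregation rule, the average. Two shortcuts suggest themselves, and both are expensive.

The first is to send each query to a random expert and treat the crowd as one noisy expert. This replaces the model class by its convex hull, which can be far more complex. For example, the signed parities on $d$ bits have eluder dimension at most $d+1$. Their convex hull contains zero and the indicator of every point, so its eluder dimension is at least $2^d$.

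The second is to sample about $\epsilon^{-2}$ experts and learn each to accuracy $\epsilon$, where $\epsilon$ is the margin. This multiplies the single-expert label bound by $\epsilon^{-2}$.

We show that a crowd costs essentially the same as one expert, provided the work is divided very unevenly. Many experts are learned coarsely, which removes the variance caused by their differences. Half of them are learned more finely, which measures the bias of the coarse models. The halving continues until a single expert is learned to full accuracy. This telescoping is the multilevel Monte Carlo principle (Heinrich, 2001; Giles, 2008). We use it to turn an online regression oracle for one expert into a predictor for the crowd with a computable confidence radius. The radius lets us query selectively without knowing the margin.

Our lower bounds show that the resulting division of labor is forced. A fixed workload schedule that is nearly optimal for all classes must follow Zipf's law: for nearly every scale $k\ge d$, about $n/k$ experts supply more than $k$ of the $n$ labels. Paying for all these scales at once costs exactly a factor $\log M$ in labels. Appendix A discusses related work.

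## 2 Contributions and Overview of Results

### 2.1 Selective Sampling

Let $\Psi$ be the cumulative squared error of the regression oracle and $\mathfrak E$ the eluder dimension, both for a *single* expert. Let $T_\epsilon$ count the rounds on which the aggregate has margin at most $\epsilon$. For the average, and up to logarithmic factors, the bounds compare as follows.

| | Regret | Individual labels |
|---|---|---|
| One expert (Sekhari et al., Theorem 1) | $\epsilon T_\epsilon+\Psi/\epsilon$ | $T_\epsilon+\Psi\mathfrak E/\epsilon^2$ |
| $M$ experts (Sekhari et al., Theorem 8) | $T_\epsilon+M\Psi/\epsilon$ | $MT_\epsilon+M^2\Psi\mathfrak E/\epsilon^2$ |
| $M$ experts (Theorem 1 below) | $\epsilon T_\epsilon+\Psi/\epsilon$ | $T_\epsilon+\Psi\mathfrak E/\epsilon^2$ |

- Theorem 1 holds for all $\epsilon$ simultaneously, for any number of actions, and for every aggregator that is a Lipschitz function of an average of Lipschitz votes.
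- Theorem 2 gives the minimax regret for i.i.d. contexts up to universal constants, including its dependence on $M$.
- Theorem 3 bounds the regret from below in terms of the workloads, even for learners that choose adaptively whom to ask.
- Unlike the first two rows, our bound requires contexts that are fixed in advance. Theorem 4 shows that it cannot hold against an adversary who sees the queries.

### 2.2 Imitation Learning

- Theorem 5 removes $M$ from the regret and the label complexity of IL. As in Sekhari et al. (2023), small margins are charged only along the trajectories of the comparator.
- The theorem also replaces the product $H\cdot\mathfrak E$ in their label bound by the sum $H+\mathfrak E$, where $H$ is the horizon.

## 3 Selective Sampling

There are $K$ actions and a known class $\mathcal F$ of maps from contexts to the Euclidean unit ball of $\mathbb R^K$. Expert $m\in[M]$ has an unknown model $f^m\in\mathcal F$. The contexts $x_1,\dots,x_T$, with $T\ge2$, are arbitrary and may depend on these models, but they are fixed before the interaction.

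In round $t$ the learner sees $x_t$, plays $\hat y_t\in[K]$, and then queries any experts it likes. Expert $m$ has one label $y_t^m\sim\phi(f^m(x_t))$ for the round, where $\phi$ is a link function. All labels are independent. We write $N_T$ for the number of pairs $(t,m)$ queried.

**Definition 1 (Averaging aggregator).** Let $V:\mathbb R^K\to\mathbb R^{K'}$ be $\gamma$-Lipschitz with $\gamma\ge1$, and let $G$ be a $1$-Lipschitz map from $\mathbb R^{K'}$ to the distributions on $[K]$. Both are known. The aggregate at $x$ is
$$q(x)=G(v(x)),\qquad v(x)=\frac1M\sum_{m=1}^M V(f^m(x)).$$

The average, called random aggregation by Sekhari et al., has $V=\phi$ and $G$ equal to the projection onto the simplex. Another example is the softmax of the average score.

The comparator is $\pi^\star(x)=\arg\max_y q(x)[y]$, with ties broken consistently. Let $\mathtt{Margin}(q)$ be the largest coordinate of $q$ minus the second largest, and define
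$$\mathrm{Gap}_t=q(x_t)[\pi^\star(x_t)]-q(x_t)[\hat y_t],\qquad \mathrm{Reg}_T=\sum_t\mathrm{Gap}_t,\qquad T_\epsilon=\#\{t:\mathtt{Margin}(q(x_t))\le\epsilon\}.$$

**Assumption 1.** We have a deterministic online regression oracle with predictions in the unit ball. Suppose it receives at most $T$ adaptively chosen contexts, labeled according to a fixed $f\in\mathcal F$. Then with probability at least $1-\delta$, its successive predictors $g_s$ satisfy $\sum_s\|g_s(x_s)-f(x_s)\|^2\le\Psi_\delta$.

This is the property that Sekhari et al. derive from their assumptions. For a $\lambda$-strongly convex link potential and an oracle with regret $\mathrm{Reg}(\mathcal F;T)$, they obtain $\Psi_\delta=\frac4\lambda\mathrm{Reg}(\mathcal F;T)+\frac{112}{\lambda^2}\log(4\log^2(T)/\delta)$.

Given $\delta\in(0,1)$, set
$$L=\lceil\log_2T\rceil,\quad \Lambda=L+3,\quad \delta'=\frac{\delta}{3T\Lambda^2},\quad \iota=\log\frac2{\delta'},\quad \Psi=\max\{\Psi_{\delta'},\iota\},\quad B=4\Lambda\iota\gamma^2 .$$
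Our algorithm has two building blocks.

**Trackers.** A tracker with parameters $(m,p,\alpha)$ learns expert $m$ with its own copy of the oracle. Let $g_t$ be its current predictor, and let $Z_s$ indicate its own query in round $s$. When shown $x_t$, it computes the width used by Sekhari et al.:
$$\Delta_t=\sup\Big\{\|f(x_t)-g_t(x_t)\| : f\in\mathcal F,\ \sum_{s<t}Z_s\|f(x_s)-g_s(x_s)\|^2\le\Psi\Big\},$$
with $\sup\emptyset=0$. The tracker is *unsure* if $\Delta_t>\alpha$. When unsure, it queries expert $m$ with probability $p$ and passes the label to its oracle.

**Panels.** Panel $j$ draws experts $m_1,\dots,m_{2^j}$ independently and uniformly from $[M]$. For every level $\ell\in\{0,\dots,j\}$ and every $i\le2^\ell$, it runs a tracker $(\ell,i)$ with parameters
$$\big(m_i,\ 2^{-\ell},\ 2^{(\ell-j)/2}\big).$$
The trackers of the $i$-th draw therefore query at a total rate of at most $2/i$. Let $\xi_{\ell,i}=-1$ if $i\le2^{\ell-1}$ and $\xi_{\ell,i}=1$ otherwise. When shown $x_t$, the panel reports $\hat q_t=G(\hat v_t)$ and a radius $r_t$, where
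$$\hat v_t=\sum_{\ell=0}^j2^{-\ell}\sum_{i\le2^\ell}\xi_{\ell,i}\,V\big(g^{\ell,i}_t(x_t)\big),\qquad r_t^2=B\big(\Lambda2^{-j}+W_t\big),\qquad W_t=\sum_{(\ell,i)\text{ unsure}}4^{-\ell}\big(\Delta_t^{\ell,i}\big)^2 .$$

> **Algorithm 1: Panel Estimation by Selective Telescoping of Oracles (PESTO)**
>
> Create independent panels $0,\dots,L$. In each round $t$:
>
> 1. Show $x_t$ to panels $0,1,\dots$ in order. Stop at the first panel that reports $\mathtt{Margin}(\hat q_t)>2r_t$, or at panel $L$.
> 2. Play $\hat y_t=\arg\max_y\hat q_t[y]$, using the report of that panel.
> 3. Let the trackers of all panels that were shown $x_t$ make their queries.

**Definition 2 (Eluder dimension; Russo and Van Roy, 2013; Foster et al., 2020).** $\mathfrak E(\mathcal F,\zeta;f)$ is the largest $k$ for which there are $\zeta'\ge\zeta$, contexts $z_1,\dots,z_k$ and $f_1,\dots,f_k\in\mathcal F$ such that, for all $i$,
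$$\|f_i(z_i)-f(z_i)\|>\zeta',\qquad\sum_{s<i}\|f_i(z_s)-f(z_s)\|^2\le\zeta'^2.$$
We write $\mathfrak E(\zeta)=\max\{1,\max_m\mathfrak E(\mathcal F,\zeta;f^m)\}$.

**Theorem 1.** *For every $M$, with probability at least $1-\delta$, Algorithm 1 satisfies the following for all $\epsilon\in(0,1]$:*
$$\mathrm{Reg}_T\le\epsilon T_\epsilon+O\Big(\iota^3\,\frac{\gamma^2\Psi}{\epsilon}\Big),\qquad N_T=O\Big(\iota^2\,T_\epsilon+\iota^6\,\frac{\gamma^2\Psi\,\mathfrak E(\epsilon')}{\epsilon^2}\Big),$$
*where $\epsilon'=\epsilon/(32\gamma\Lambda\sqrt\iota)$. On the same event, it requests $O(\iota^2)$ labels in each round.*

We make three remarks.

- Since $\iota=O(\log(T/\delta))$, no factor depends on $M$. The algorithm runs fewer than $8T$ trackers and never optimizes over the convex hull of $\mathcal F$.
- The regret does not involve the eluder dimension. It is always $\widetilde O(\gamma\sqrt{\Psi T})$.
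- Some restriction on the aggregator is needed. If noiseless experts split $(M+1)/2$ to $(M-1)/2$ on one repeated context, finding the exact majority takes $\Omega(M)$ labels.

**Proof sketch.** If every tracker were exact, $\hat v_t$ would telescope to the average vote of the panel. The trackers of one level are identically distributed and, for $\ell\ge1$, half of them carry each sign. Their common bias therefore cancels, and their errors add in squares.

A tracker at level $\ell$ has cumulative squared error about $2^\ell\Psi$ on its unsure rounds. There are $2^\ell$ such trackers, each with squared weight $4^{-\ell}$, so each level contributes about $\Psi$. In the same way, each level of panel $j$ uses about $2^j\Psi\mathfrak E$ labels, the cost of learning one expert to accuracy $2^{-j/2}$. Few rounds with margin above $\epsilon$ get past the panel with $2^{j}\approx\epsilon^{-2}$. The full proof is in Appendix C.1.

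### 3.1 The Exact Price of a Crowd in the Stochastic Setting

For the rest of Section 3, the actions are $\pm1$ and the aggregator is the average. We identify a model with its mean label $f(x)\in[-1,1]$. With $\bar f=\frac1M\sum_mf^m$, we have $\mathrm{Gap}_t=\frac12\big(|\bar f(x_t)|-\hat y_t\bar f(x_t)\big)$. A learner has *budget* $n$ if $N_T\le n$ in every run. We assume throughout that
$$n\ge1000,\qquad 12\log^2n\le d\le n. \tag{1}$$

For a given class, consider the smallest expected regret that a learner with budget $n$ can guarantee over all choices of $M$ experts and all i.i.d. context distributions. Let $\mathcal R$ be the supremum of this quantity over classes with $\log|\mathcal F|\le d$.

**Theorem 2.** *For all $M\ge1$ and $T\ge n$, up to universal constants,*
$$\mathcal R\ \asymp\ T\sqrt{\frac{d\,\log\big(2\min\{M,n/d\}\big)}{n}}.$$
*The upper bound is attained with at most one label per round. It ranks the experts at random and asks the $i$-th for $O(n/i)$ labels.*

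Thus, for $2\le M\le n/d$, a crowd needs $\Theta(\log M)$ times as many labels as one expert to reach the same regret. In the hard instance, the experts differ from one another on $\Theta(\log M)$ scales, and each scale is visible only to its own range of workloads.

### 3.2 Lower Bounds on Workloads and Adaptivity

**Theorem 3.** *Let $M\ge2\cdot10^6\,n/d$, $d\le k\le n$ and $S\ge0$. There are a class with $\log|\mathcal F|\le d$ and a context distribution with the following property. If a learner with budget $n$ never queries more than $S$ experts more than $k$ times each, then for some choice of experts,*
$$\mathbb E[\mathrm{Reg}_T]=\Omega\bigg(T\sqrt{\frac{d}{kS+\sqrt{kn}}}\bigg).$$

A *schedule* is a sequence $w_1\ge w_2\ge\dots\ge0$ with sum at most $n$. A learner follows it if its $i$-th busiest expert never supplies more than $w_i$ labels. Define $\mathcal R(w)$ like $\mathcal R$, but only over learners that follow $w$.

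**Corollary 1.** *Let $M\ge2\cdot10^6\,n/d$. There is a universal $c>0$ such that:*

1. *If $w_1\le d$, then $\mathcal R(w)\ge cT(d/n)^{1/4}$.*
2. *If all nonzero $w_i$ are equal, then $\mathcal R(w)\ge cT(d/n)^{1/3}$.*
3. *If $\mathcal R(w)\le RT\sqrt{d/n}$ for some $R\ge1$, then for all $k$ with $d\le k\le cn/R^4$,*
$$\frac{c}{R^2}\cdot\frac nk\ \le\ \#\{i:w_i>k\}\ \le\ \frac nk .$$

Our last lower bound shows that the identities of the consulted experts must be kept from the environment.

**Theorem 4.** *Let $M=2n$ and $T\ge\sqrt{dn}$, and allow $x_t$ to depend on which experts were queried before round $t$. There is a class with $\log|\mathcal F|\le d$ on which every learner with budget $n$ has worst-case expected regret $\Omega\big(T(d/n)^{1/4}\big)$.*

With polylogarithmically many labels per round, this is $\widetilde\Omega(d^{1/4}T^{3/4})$. Theorem 1 gives $\widetilde O(\sqrt{dT})$ for fixed contexts.

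## 4 Imitation Learning from a Crowd

There are now $T$ episodes of $H$ steps. Step $h$ has its own class $\mathcal F_h$, experts $f_h^m\in\mathcal F_h$, aggregate $q_h$ and comparator $\pi_h^\star$. In state $x_{t,h}$ the learner plays $\hat y_{t,h}$, may query experts about that state, and moves to $x_{t,h+1}=\mathbb T_{t,h}(x_{t,h},\hat y_{t,h})$. The initial states and the maps $\mathbb T_{t,h}$ are unknown and arbitrary, but fixed in advance. Conditioning on random seeds puts every stochastic MDP in this form.

Rewards lie in $[0,1]$ and are never observed. The regret is the total reward that $\pi^\star$ would have collected under the same dynamics, minus that of the learner. Let $x^\star_{t,h}$ be the states that $\pi^\star$ would have visited, and let
$$T_{\epsilon,h}=\#\{t:\mathtt{Margin}(q_h(x^\star_{t,h}))\le\epsilon\}.$$

The learner's states depend on its own behavior, which looks dangerous in view of Theorem 4. The remedy is to draw separate panels for each step. We run an independent copy of Algorithm 1 at each $h$, with confidence parameter $\delta/H$. The states seen by a copy then depend only on the copies before it. Let $\Psi_h$, $\mathfrak E_h$ and $\epsilon'$ be the corresponding quantities from Theorem 1.

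**Theorem 5.** *For every $M$, with probability at least $1-\delta$, the following hold for all $\epsilon\in(0,1]$:*
$$\mathrm{Reg}_T=\widetilde O\Big(H\sum_hT_{\epsilon,h}+\frac{H\gamma^2}{\epsilon^2}\sum_h\Psi_h\Big),$$
$$N_T=\widetilde O\Big(H\sum_hT_{\epsilon,h}+\frac{\gamma^2}{\epsilon^2}\sum_h\Psi_h\big(H+\mathfrak E_h(\epsilon')\big)\Big).$$
*Here $\widetilde O$ hides only powers of $\log(HT/\delta)$.*

In Theorem 7 of Sekhari et al., which allows any aggregator and adaptive dynamics, the oracle terms carry a factor $M$ in the regret and $M^2$ in the number of individual labels.

## 5 Conclusion

For averaging aggregators, a crowd of any size can be imitated at nearly the cost of one expert. This requires a heavy-tailed division of labor and an environment that does not react to who is consulted. Three questions remain open.

- *Sharp logarithms.* Does the rate of Theorem 2 hold for arbitrary fixed context sequences?
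- *Shared parameters.* Theorem 5 sums over steps. Can the sum be avoided when each expert uses one model for all steps?
- *Partial adaptivity.* What is possible when the environment sees the learner's actions but not its queries?

## Appendix A. Further Discussion of Related Work

**Multiple experts.** Dekel et al. (2012) study selective sampling from several linear teachers. Sekhari et al. (2023) treat general classes and aggregators, and we know of no later improvement of their dependence on $M$. We take from them the model, the width, the comparison of margin with width, and the first-deviation argument of Appendix E. Cheng et al. (2020) and Nguyen and Daumé (2020) study IL from several teachers with other objectives. Sriraman et al. (2026) and Lee et al. (2026) give recent rates for a single corrupted expert.

**Crowds and mixtures.** Awasthi et al. (2017) and Cheng et al. (2022) assume that the labelers share a ground truth, whereas our experts are unrelated. Kong et al. (2020) combine lightly and heavily sampled tasks to learn a separated mixture of linear regressions. Regression over the convex hull of a large finite class from anonymous labels has $L_2$ error of order $(d/n)^{1/4}$ (Tsybakov, 2003). Theorem 2 shows how much is gained by choosing who answers.

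**Techniques.** Multilevel telescoping has been used to debias stochastic optimization by Blanchet and Glynn (2015) and Asi et al. (2021). Estimating a sum from terms known to heavy-tailed precisions is the subject of precision sampling (Andoni et al., 2011). Passing contexts through successive stages to preserve independence goes back to Auer (2002), and querying at a fixed random rate is standard in label-efficient prediction (Cesa-Bianchi et al., 2005). Our lower bounds adapt soft covering (Wyner, 1975; Cuff, 2016) to adaptive queries.

## Appendix B. Useful Tools

**Lemma 1 (Pinelis, 1994, Theorem 3.5).** *If $X_i$ are independent mean-zero Euclidean vectors with $\|X_i\|\le c_i$, then $\|\sum_iX_i\|^2\le2\iota\sum_ic_i^2$ with probability at least $1-2e^{-\iota}$.*

If the $X_i$ are also symmetric, we may replace $c_i$ by $\|X_i\|$, by conditioning on each vector up to its sign.

**Lemma 2.** *Let $a_t\in[0,4]$ be predictable, and let $C_t$ be Bernoulli$(p)$ given the past. With probability at least $1-e^{-\iota}$, we have $p\sum_ta_t\le2\sum_tC_ta_t+8\iota$.*

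*Proof.* Since $1-e^{-z}\ge z/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(pa_s/8-C_sa_s/4)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 3 (after Russo and Van Roy, 2013).** *Suppose contexts $z_1,\dots,z_k$ and $f_1,\dots,f_k\in\mathcal F$ satisfy $\|f_i(z_i)-f(z_i)\|>\zeta$ and $\sum_{s<i}\|f_i(z_s)-f(z_s)\|^2\le\beta$ for all $i$. Then $k\le(\beta/\zeta^2+1)\,\mathfrak E(\mathcal F,\zeta;f)$.*

*Proof.* Take $\lfloor\beta/\zeta^2\rfloor+1$ buckets. Put each $z_i$ in turn into a bucket on whose contents $\|f_i-f\|^2$ sums to at most $\zeta^2$. One exists by averaging. Each bucket is then a sequence as in Definition 2. ∎

**Lemma 4.** *Let $u$ be uniform on $\{\pm1\}^D$, and let $Y$ have law $P_u$ given $u$. For every law $P_0$,*
$$\mathbb E\big\|\mathbb E[u\mid Y]\big\|^2\le2\,\mathbb E_u\mathrm{KL}(P_u\|P_0).$$

*Proof.* Pinsker's inequality bounds the left side by $2\sum_iI(u_i;Y)$. Independence of the coordinates gives $\sum_iI(u_i;Y)\le I(u;Y)$, and $I(u;Y)\le\mathbb E_u\mathrm{KL}(P_u\|P_0)$. ∎

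Finally, for two laws on $\{\pm1\}$ with means $a$ and $a'$,
$$\mathrm{KL}\le\chi^2=\frac{(a-a')^2}{1-a'^2}. \tag{2}$$

## Appendix C. Selective Sampling: Upper Bounds

### C.1 Proof of Theorem 1

For a tracker of expert $m$, write $e_t=\|g_t(x_t)-f^m(x_t)\|$. Both $e_t$ and $\Delta_t$ are at most $2$. For a tracker or a panel, sums over $t$ run over the rounds it is shown.

#### C.1.1 Supporting Technical Results

**Lemma 5.** *Each tracker $(m,p,\alpha)$ of Algorithm 1 satisfies the following with probability at least $1-3\delta'$.*

- *(a) $e_t\le\Delta_t$ for all $t$.*
- *(b) It makes at most $24\Psi\mathfrak E(\alpha/2)/\alpha^2$ queries.*
- *(c) $\sum_{t\text{ unsure}}e_t^2\le10\Psi/p$ and $\sum_{t\text{ unsure}}\Delta_t^2\le200\Lambda\Psi\mathfrak E(\alpha/2)/p$.*

*Proof.* The decision to query in round $t$ does not depend on the labels of that round. Assumption 1 therefore gives $\sum_tZ_te_t^2\le\Psi$ with probability at least $1-\delta'$. On this event $f^m$ is always feasible in the definition of $\Delta_t$, which proves (a).

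Fix $\zeta\in(0,2)$ and consider the queried rounds with $\Delta_t>\zeta$. At most $4\Psi/\zeta^2$ of them have $e_t>\zeta/2$. In each of the others, some feasible $f$ satisfies
$$\|f(x_t)-f^m(x_t)\|>\zeta/2,\qquad \sum_{s<t}Z_s\|f(x_s)-f^m(x_s)\|^2\le4\Psi .$$
By Lemma 3 there are at most $(16\Psi/\zeta^2+1)\mathfrak E(\zeta/2)$ such rounds. Since $1\le4\Psi/\zeta^2$,
$$\sum_tZ_t\mathbf 1\{\Delta_t>\zeta\}\le24\Psi\mathfrak E(\zeta/2)/\zeta^2. \tag{3}$$
Taking $\zeta=\alpha$ proves (b).

Since $\alpha\ge2^{-L/2}$, the interval $(\alpha,2]$ is covered by at most $\Lambda$ intervals $(\zeta,2\zeta]$ with $\alpha\le\zeta<2$. Applying (3) to each gives $\sum_tZ_t\Delta_t^2\le96\Lambda\Psi\mathfrak E(\alpha/2)$. Now apply Lemma 2 to $a_t=e_t^2\mathbf 1\{\text{unsure}\}$ and to $a_t=\Delta_t^2\mathbf 1\{\text{unsure}\}$. Since $\iota\le\Psi$, this proves (c). ∎

For panel $j$, let $U_t=\sum_{(\ell,i)\text{ unsure}}4^{-\ell}(e_t^{\ell,i})^2$ and $E_j=\mathfrak E(2^{-j/2-1})$.

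**Lemma 6.** *With probability at least $1-\delta$, every panel $j$ satisfies the following.*

- *(a) $\|\hat q_t-q(x_t)\|^2\le B(\Lambda2^{-j}+U_t)\le r_t^2$ in every round it is shown.*
- *(b) $\sum_tU_t\le10\Lambda\Psi$ and $\sum_tW_t\le200\Lambda^2\Psi E_j$.*
- *(c) It makes at most $24\Lambda\Psi E_j2^j$ queries in total, and at most $2\Lambda+\iota$ in any round.*

*Proof.* For any vectors $z_i$ and any $\ell\ge1$, the sum $2^{-\ell}\sum_{i\le2^\ell}\xi_{\ell,i}z_i$ is the average of the first $2^\ell$ vectors minus the average of the first $2^{\ell-1}$. For $\ell=0$ it is $z_1$. Fix $t$, and put $z_i=V(f^{m_i}(x_t))$ and $a_{\ell,i}=V(g_t^{\ell,i}(x_t))-z_i$. Telescoping gives
$$\hat v_t-v(x_t)=\Big(2^{-j}\sum_{i\le2^j}z_i-v(x_t)\Big)+\sum_{\ell=0}^j2^{-\ell}\sum_{i\le2^\ell}\xi_{\ell,i}a_{\ell,i}. \tag{4}$$

Condition on all labels $(y_s^m)_{s,m}$, queried or not, and on the randomness of panels $0,\dots,j-1$. Because the contexts are fixed, this determines the rounds shown to panel $j$. The draws $m_i$ and the coins of panel $j$ remain independent.

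The vectors $z_i-v(x_t)$ are independent and centered, with norm at most $2\gamma$. By Lemma 1, the first term of (4) has squared norm at most $8\iota\gamma^22^{-j}$, except with probability $\delta'$.

For fixed $\ell\ge1$, each $a_{\ell,i}$ is the same function of $m_i$ and the coins of tracker $(\ell,i)$. These vectors are therefore i.i.d., so the differences $a_{\ell,i+2^{\ell-1}}-a_{\ell,i}$, for $i\le2^{\ell-1}$, are independent and symmetric. By Lemma 1, except with probability $\delta'$,
$$\Big\|\sum_i\xi_{\ell,i}a_{\ell,i}\Big\|^2\le4\iota\sum_i\|a_{\ell,i}\|^2\le4\iota\gamma^2\sum_i(e_t^{\ell,i})^2 .$$
For $\ell=0$ this bound is trivial.

The number of queries of the panel in round $t$ is at most a sum $X$ of independent Bernoulli variables with total mean at most $\Lambda$. Since $\mathbb Ee^X\le e^{2\Lambda}$, we have $X\le2\Lambda+\iota$ except with probability $\delta'$.

Over all panels and rounds, these are at most $T\Lambda^2$ events. Add the events of Lemma 5 for the fewer than $8T$ trackers. The total failure probability is at most $(T\Lambda^2+24T)\delta'\le\delta$. Assume that none fails.

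Applying Cauchy–Schwarz to the $j+2$ terms of (4) gives
$$\|\hat v_t-v(x_t)\|^2\le B\Big(2\cdot2^{-j}+\sum_{\ell,i}4^{-\ell}(e_t^{\ell,i})^2\Big).$$
A tracker that is not unsure has $(e_t^{\ell,i})^2\le2^{\ell-j}$ by Lemma 5(a). Such trackers contribute at most $(j+1)2^{-j}$ to the sum. Part (a) follows because $j+3\le\Lambda$, $G$ is $1$-Lipschitz and $U_t\le W_t$.

Parts (b) and (c) follow by summing Lemma 5(c) and 5(b) over the $2^\ell$ trackers of each level, with $p=2^{-\ell}$ and $\alpha^2=2^{\ell-j}$. ∎

We work on the event of Lemma 6, and use $\Lambda=O(\iota)$.

#### C.1.2 Regret Bound

If a panel reports $\mathtt{Margin}(\hat q_t)>2r_t$, then Lemma 6(a) gives $\hat y_t=\pi^\star(x_t)$. Every other round is decided by panel $L$, and has $\mathrm{Gap}_t\le2\|\hat q_t-q(x_t)\|$. Since $2^{-L}\le1/T$, Lemma 6(a) and (b) give
$$\sum_t\mathrm{Gap}_t^2\le4B(\Lambda+10\Lambda\Psi)=O(\iota^3\gamma^2\Psi). \tag{5}$$
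A round with $0<\mathrm{Gap}_t\le\epsilon$ is counted by $T_\epsilon$. A round with $\mathrm{Gap}_t>\epsilon$ has $\mathrm{Gap}_t\le\mathrm{Gap}_t^2/\epsilon$. Summing proves the regret bound.

#### C.1.3 Total Number of Queries

Let $j$ be the least integer with $B\Lambda2^{-j}\le\epsilon^2/32$. Then $j\ge1$ and $2^j<64B\Lambda/\epsilon^2$, so $E_j\le\mathfrak E(\epsilon')$. By Lemma 6(c), the panels with index at most $j$ make at most
$$48\Lambda\Psi E_j2^j=O\big(\iota^4\gamma^2\Psi\mathfrak E(\epsilon')/\epsilon^2\big)$$
queries. This finishes the proof if $j\ge L$.

Otherwise, consider a round that reaches panel $j+1$. Panel $j$ reported $\mathtt{Margin}(\hat q_t)\le2r_t$. The margin is $2$-Lipschitz in the supremum norm, so $\mathtt{Margin}(q(x_t))\le4r_t$. If the round is not counted by $T_\epsilon$, then $r_t^2>\epsilon^2/16$, and hence $BW_t>\epsilon^2/32$. By Lemma 6(b), the number of rounds that reach panel $j+1$ is at most
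$$T_\epsilon+6400\,B\Lambda^2\Psi E_j/\epsilon^2 .$$
By Lemma 6(c), any round costs at most $\Lambda(2\Lambda+\iota)=O(\iota^2)$ labels over all panels. The label bound follows. ∎

### C.2 Proof of the Upper Bound in Theorem 2

Norms here are in $L_2$ of the context distribution. Order the experts by a uniformly random permutation.

**Lemma 7.** *For every integer $n'\in[d,n]$, one label in each of at most $n'$ rounds suffices to build $\hat f$ with*
$$\mathbb E\|\hat f-\bar f\|^2=O\big(d\log(2\min\{M,n/d\})/n'\big).$$

*Proof.* Let $M'=\min\{M,\lceil n'/d\rceil\}$ and, in this proof, $L=\lceil\log_2M'\rceil$. Let $k$ be the largest power of two with $2k(L+1)\le n'$. By (1) we have $d\ge16(L+1)$, so $2^L\le4n'/d\le k$. Hence $k_\ell=k2^{-\ell}$ is an integer for $0\le\ell\le L$.

Give each expert its own i.i.d. labeled sequence, of which the learner will reveal only a prefix. Run Vovk's aggregating algorithm on it. Its square-loss regret is at most $2\log|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3), so its predictors satisfy $\sum_s\mathbb E\|g_s^m-f^m\|^2\le2d$.

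Let $a_\ell^m$ be the average of $g_s^m$ over $k_\ell<s\le2k_\ell$, and let $e_\ell^m=a_\ell^m-f^m$. These blocks are disjoint, so by convexity all levels share one error budget:
$$\sum_{\ell=0}^L2^{-\ell}\,\mathbb E\|e_\ell^m\|^2\le2d/k. \tag{6}$$

Let $A_\ell$ denote averaging over the first $\min\{2^\ell,M'\}$ experts, with $A_{-1}=0$. Set $\hat f=\sum_{\ell=0}^L(A_\ell-A_{\ell-1})a_\ell$. This needs at most $\sum_\ell2^\ell\cdot2k_\ell\le n'$ labels, and at most $2k/i$ from the $i$-th expert. Moreover,
$$\hat f-\bar f=A_0e_0+\sum_{\ell=1}^L(A_\ell-A_{\ell-1})e_\ell+(A_Lf-\bar f).$$

By (6), the first term has second moment at most $2d/k$. The last term vanishes if $M'=M$, and otherwise has second moment at most $1/M'\le d/n'$.

For the middle sum, condition on all the sequences and reveal the nested sets of experts from largest to smallest. Each set is a uniform subset of the previous one, so the terms are martingale differences. Term $\ell$ has second moment at most $2^{1-\ell}\frac1M\sum_m\|e_\ell^m\|^2$. By (6), the sum has second moment at most $4d/k$. The lemma follows because $k>n'/(4(L+1))$. ∎

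For each power of two $n'\in[d,n/2]$, build an estimate from the rounds in $(n',2n']$, using the same permutation throughout. Play the sign of the latest completed estimate, or any action if there is none.

In round $t$, either that estimate has $n'=\Omega(\min\{t,n\})$, or $\min\{t,n\}=O(d)$. We have $\mathrm{Gap}_t\le|\hat f(x_t)-\bar f(x_t)|$ in the first case and $\mathrm{Gap}_t\le1$ always. Hence
$$\mathbb E\,\mathrm{Gap}_t=O\Big(\sqrt{d\log(2\min\{M,n/d\})/\min\{t,n\}}\Big).$$
Summing over $t\le T$ proves the bound. ∎

## Appendix D. Proofs of the Lower Bounds

The symbols $L$, $j$ and $\alpha$ are redefined in this appendix.

### D.1 Supporting Technical Result

**Proposition 1.** *Let $n\ge1000$, $b\ge\log n$, $2^L\le n$ and $\theta>0$. Let $\alpha_1,\dots,\alpha_L>0$ have sum at most $1/2$, and suppose that $\rho_\ell=\theta/\alpha_\ell$ satisfies*
$$\max\{200/M,\ b/n^2\}\le\rho_\ell^2\le1/4 .$$
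*There are a class with $\log|\mathcal F|\le32Lb$, a context distribution and a prior on the $M$ experts with the following property. For a learner with budget $n$, let $S_\ell$ be the number of experts queried more than $b/\alpha_\ell^2$ times. If*
$$\frac1L\sum_{\ell=1}^L\rho_\ell^2\Big(\frac{\theta^2n}b+\mathbb ES_\ell\Big)\le\frac1{2000}, \tag{7}$$
*then $\mathbb E[\mathrm{Reg}_T]\ge T\theta\sqrt L/12$.*

*Proof.* Let $D_\ell=\lceil b/\rho_\ell^2\rceil\le n^2$ and $J=\lfloor e^{32b}\rfloor$. For each level $\ell$ we will choose a list of $J$ codewords in $\{\pm1\}^{D_\ell}$. A context is a uniform element $x=(i_\ell,\sigma_\ell)_{\ell\le L}$ of $\prod_\ell([D_\ell]\times\{\pm1\})$. A model picks one codeword $c_\ell$ per level and has mean label
$$f(x)=\sum_\ell\alpha_\ell\sigma_\ell c_\ell(i_\ell)\in[-\tfrac12,\tfrac12].$$
At each level, the experts' codewords will lean slightly towards a hidden vector $u_\ell$. In Steps 1–4 we fix a level and drop its index.

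**Step 1: The code.** Densities on $\{\pm1\}^D$ are taken with respect to the uniform measure, and $\|w\|^2$ is the second moment under that measure. For $u\in\{\pm1\}^D$, let
$$w_u(c)=\prod_i(1+\rho u_ic_i).$$
This is the density of the product law $\nu_u$ with mean $\rho u$. It has $\|w_u\|^2=(1+\rho^2)^D\le e^{2b}$.

A *history* $\tau$ is a sequence of at most $n$ tuples $(y,i,\sigma,o)$. Here $y,\sigma\in\{\pm1\}$, $i\in[D]$, and $o$ is one of the at most $2^{L-1}$ possible contributions of the other levels to a mean label. Define
$$\mathcal L_\tau(c)=\prod_{(y,i,\sigma,o)\in\tau}\frac{1+y(o+\alpha\sigma c_i)}2,\qquad P'_u(\tau)=\mathbb E_{c\sim\nu_u}\mathcal L_\tau(c),\qquad w_{u,\tau}=\frac{w_u\mathcal L_\tau}{P'_u(\tau)} .$$
Let $\mathcal W$ contain every $w_{u,\tau}$ with $\|w_{u,\tau}\|^2\le e^{12b}$, which includes every $w_u$. Let it also contain the density of each $\nu_u$ conditioned on the value of one coordinate; these have second moment at most $2e^{2b}\le e^{12b}$. Then
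$$|\mathcal W|\le2^{n^2}\big((n+1)(2n^3)^n+2n^2\big)\le e^{n^3}.$$

Draw $c^1,\dots,c^J$ independently and uniformly, and write $\langle w\rangle=\frac1J\sum_jw(c^j)$. Chernoff's method with $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives, for each $w\in\mathcal W$,
$$\Pr\big(\langle w\rangle<1-n^{-8}\big)\le\exp\Big(-\frac{Jn^{-16}}{2e^{12b}}\Big)\le e^{-n^4/4}.$$
We can therefore fix a code with $\langle w\rangle\ge1-n^{-8}$ for all $w\in\mathcal W$.

**Step 2: The prior.** Draw $u$ uniformly. Given $u$, each expert independently takes codeword $j$ with probability $\mu_u(j)=w_u(c^j)/(J\langle w_u\rangle)$. Different levels are independent.

Call $u$ *typical* if $\langle w_u\rangle\le1+n^{-4}$. We have $\mathbb E_u\langle w_u\rangle=1$. Markov's inequality for the nonnegative variable $\langle w_u\rangle-1+n^{-8}$ shows that $u$ is typical with probability at least $1-n^{-4}$. For typical $u$,
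$$\langle w\rangle/\langle w_u\rangle\ge1-n^{-4}\qquad\text{for all }w\in\mathcal W. \tag{8}$$

Applied to the conditioned densities, (8) gives $\mu_u(c_i=s)\ge(1-n^{-4})\nu_u(c_i=s)$ for both signs $s$. For typical $u$, the mean of $c_i$ is therefore within $2n^{-4}$ of $\rho u_i$. It follows that the average codeword $\bar c$ of the crowd satisfies
$$\mathbb E(\bar c_i-\rho u_i)^2\le1/M+8n^{-4}\le\rho^2/100. \tag{9}$$

**Step 3: Lightly queried experts behave like draws from $\nu_u$.** Condition on the contexts, the learner's coins, and all codewords at the other levels. These are independent of the present level, and the learner is now deterministic.

Let $k=\lfloor b/\alpha^2\rfloor$. The *record* of a run consists of all labels received, together with the codeword index of each expert that is queried more than $k$ times. That index is inserted just before the expert's $(k+1)$-st label. Let $\tau_m$ be the history formed by the first $k$ labels of expert $m$, or by all of them if there are fewer.

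Given $u$, the probability of a record is a product over the queried experts. The factor of expert $m$ is $P_u(\tau_m)=\sum_j\mu_u(j)\mathcal L_{\tau_m}(c^j)$. If its index is recorded, this is multiplied by the posterior probability of the index given $(u,\tau_m)$ and by the likelihood of its later labels.

Define a *surrogate* law by replacing each $P_u(\tau_m)$ with $P'_u(\tau_m)$. In words, each expert answers its first $k$ queries using a vector drawn from $\nu_u$, and then switches to a codeword drawn from that posterior. We write $\mathbb E'$ for expectations under this law.

Under the surrogate, consider one of the first $k$ labels of an expert with current history $\tau$. Its mean given the expert's vector is within $2\alpha$ of its predictive mean, which lies in $[-\frac12,\frac12]$. Let $\chi^2(c)$ be the divergence between these two laws when the vector is $c$. Bayes' rule and (2) give
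$$\mathbb E'\big[\|w_{u,\tau'}\|^2\mid u,\text{past}\big]=\mathbb E_{c\sim\mathrm{unif}}\big[w_{u,\tau}(c)^2(1+\chi^2(c))\big]\le(1+6\alpha^2)\|w_{u,\tau}\|^2,$$
where $\tau'$ is the extended history. So $(1+6\alpha^2)^{-|\tau|}\|w_{u,\tau}\|^2$ is a supermartingale. Given the past at the time an expert is first queried, its final $\|w_{u,\tau_m}\|^2$ has mean at most $e^{8b}$. At most $n$ experts are queried. Hence all $w_{u,\tau_m}$ lie in $\mathcal W$, except with surrogate probability $ne^{-4b}\le n^{-3}$.

Now $P_u(\tau)/P'_u(\tau)=\langle w_{u,\tau}\rangle/\langle w_u\rangle$. If $u$ is typical and all $w_{u,\tau_m}$ lie in $\mathcal W$, then by (8) the true probability of the record is at least $1-n^{-3}$ times its surrogate probability. The two joint laws of $u$ and the record are therefore within total variation distance $3n^{-3}$.

**Step 4: Information about $u$.** We apply Lemma 4 to the surrogate. As the reference law, take the same process with $\nu_u$ replaced by the uniform law and with recorded indices drawn uniformly from $[J]$.

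The likelihood $\mathcal L_\tau$ factorizes over coordinates. If $c_i$ has posterior mean $z$ under the uniform prior, then its posterior mean under $\nu_u$ is $(z+\rho u_i)/(1+\rho u_iz)$, which is within $2\rho$ of $z$. In the chain rule for KL divergence:

- each of an expert's first $k$ labels contributes at most $\frac43(2\alpha\rho)^2\le6\theta^2$, by (2);
- each recorded index contributes at most $\log J\le32b$;
- later labels contribute nothing.

Thus $\mathbb E'\|\mathbb E'[u\mid\text{record}]\|^2\le12\theta^2n+64b\,\mathbb E'S$.

Let $\hat u\in[-1,1]^D$ be the true posterior mean of $u$ given everything the learner sees in the run. Under our conditioning it is a function of the record. The variable $Y=2\,\hat u\cdot u-\|\hat u\|^2$ lies in $[-3D,D]$, and $\mathbb E'Y\le\mathbb E'\|\mathbb E'[u\mid\text{record}]\|^2$. Step 3 gives
$$\mathbb EY\le\mathbb E'Y+12Dn^{-3},\qquad \mathbb E'S\le\mathbb ES+3n^{-2}.$$
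Now remove the conditioning, after which $\mathbb EY=\mathbb E\|\hat u\|^2$. Dividing by $D\ge b/\rho^2$ yields
$$\frac{\mathbb E\|\hat u\|^2}D\le64\rho^2\Big(\frac{\theta^2n}b+\mathbb ES\Big)+\frac{60}{n^2}. \tag{10}$$

**Step 5: Regret.** Let $F(x)=\theta\sum_\ell\sigma_\ell u_\ell(i_\ell)$. The signs $\sigma_\ell$ are independent, so (9) gives $\mathbb E(\bar f(x_t)-F(x_t))^2\le L\theta^2/100$. Also, $F(x_t)/\theta$ is a sum of $L$ independent signs. Comparing its second and fourth moments gives $\mathbb E|F(x_t)|\ge\theta\sqrt{L/3}$.

The action $\hat y_t$ is a function of $x_t$ and the learner's past, and $x_t$ is independent of that past and of all $u_\ell$. By Cauchy–Schwarz, Jensen's inequality, (10) and (7),
$$\mathbb E[\hat y_tF(x_t)]\le\theta\Big(\sum_\ell\frac{\mathbb E\|\mathbb E[u_\ell\mid\text{past}]\|^2}{D_\ell}\Big)^{1/2}\le\theta\Big(\sum_\ell\frac{\mathbb E\|\hat u_\ell\|^2}{D_\ell}\Big)^{1/2}\le\frac{\theta\sqrt L}5 .$$
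The map $z\mapsto\frac12(|z|-\hat y_tz)$ is $1$-Lipschitz. Therefore, in every round,
$$\mathbb E\,\mathrm{Gap}_t\ge\theta\sqrt L\Big(\frac1{2\sqrt3}-\frac1{10}-\frac1{10}\Big)\ge\frac{\theta\sqrt L}{12}.\qquad∎$$

### D.2 Proof of the Lower Bound in Theorem 2

Let $M_0=\min\{M,n/d\}$.

If $M_0\le2^{20}$, the usual single-expert bound suffices. Take uniform contexts on $[\lceil d\rceil]$, and give every expert the model $x\mapsto\theta u_x$, where $u$ is a uniform sign vector and $\theta=\frac14\sqrt{d/n}$. Lemma 4 and (2) give $\mathbb E\|\hat u\|^2\le2\theta^2n=d/8$. Hence $\mathbb E\,\mathrm{Gap}_t\ge\frac\theta2(1-8^{-1/2})$.

Otherwise, apply Proposition 1 with
$$L=\lfloor\tfrac14\log_2M_0\rfloor,\qquad b=\frac d{32L},\qquad\theta^2=10^{-8}\frac dn,\qquad\rho_\ell^2=\frac{200\cdot4^\ell}{M_0}.$$
Its hypotheses hold: (1) gives $b\ge\log n$, we have $200/M_0\le\rho_\ell^2\le200/\sqrt{M_0}\le\frac14$, and $\alpha_\ell=\theta/\rho_\ell\le10^{-4}2^{-\ell}$.

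It remains to check (7). First,
$$\rho_\ell^2\theta^2n/b\le6400\cdot10^{-8}L/\sqrt{M_0}\le10^{-4}.$$
Second, the thresholds $k_\ell=b/\alpha_\ell^2=b\rho_\ell^2/\theta^2$ grow by a factor of $4$ per level. Those below a given expert's workload sum to at most $4/3$ of that workload. Hence $\sum_\ell k_\ell S_\ell\le4n/3$ in every run, and
$$\frac1L\sum_\ell\rho_\ell^2S_\ell\le\frac{4\theta^2n}{3bL}\le10^{-6}.$$
So (7) holds for every learner with budget $n$. The expected regret is at least $T\theta\sqrt L/12=\Omega(T\sqrt{d\log(2M_0)/n})$. ∎

### D.3 Proofs of Theorem 3 and Corollary 1

We may assume $S\le n/k$, since the budget already enforces this. Apply Proposition 1 with
$$L=1,\qquad b=\frac d{32},\qquad\alpha^2=\frac bk,\qquad\rho^2=\frac1{4000\,(S+\sqrt{n/k})},\qquad\theta=\alpha\rho .$$
We have $k/(8000n)\le\rho^2\le1/4000$, so its hypotheses hold. The left side of (7) is at most $\rho^4n/k+\rho^2S\le1/2000$. Finally, $\theta^2=d/\big(128000(kS+\sqrt{kn})\big)$, which proves Theorem 3.

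For part 1 of the corollary, take $(k,S)=(d,0)$.

For part 2, let $k_0=d^{2/3}n^{1/3}$. If the common workload is at most $k_0$, take $(k,S)=(k_0,0)$. Otherwise at most $n/k_0$ experts are used, and we take $(k,S)=(d,n/k_0)$. In both cases $kS+\sqrt{kn}\le2d^{1/3}n^{2/3}$.

For part 3, take $S=\#\{i:w_i>k\}$. Theorem 3 gives $kS+\sqrt{kn}\ge c'n/R^2$ for a universal $c'>0$. When $k\le c'^2n/(4R^4)$, this forces $kS\ge c'n/(2R^2)$. The upper bound on $S$ is the budget. ∎

### D.4 Proof of Theorem 4

Let $\rho=\frac18(d/n)^{1/4}$, $D=\lceil8\rho^2n\rceil\le\min\{n,T\}$ and $J=\lfloor e^{d/2}\rfloor$. Contexts are arrays $x\in\{-1,0,1\}^{M\times J}$, and $\mathcal F$ consists of the $MJ\le e^d$ coordinate maps. Expert $m$ has the model $x\mapsto x_{m,j_m}$, with independent uniform $j_m\in[J]$.

**The adversary.** It draws a uniform $u\in\{\pm1\}^D$. For each $m$ it independently draws a table $X^m\in\{\pm1\}^{J\times D}$. Row $j_m$ is a vector $c^m\sim\nu_u$, the product law with mean $\rho u$, and the other rows are uniform.

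It then plays $D$ phases of $\lfloor T/D\rfloor$ rounds, followed by zero contexts. In phase $i$ it sets $x_{m,j}=X^m_{j,i}$ if expert $m$ has not yet been queried, and $x_{m,j}=0$ otherwise. The whole interaction can thus be simulated from the tables and at most one adaptively chosen entry of each $c^m$.

**The tables reveal almost nothing.** In the surrogate law, the tables are uniform and independent of $u$ and the vectors $c^m$.

Given $u$ and one entry $c_i^m$, the true density of $X^m$ is $\frac1J\sum_jw(X_j^m)$, where $w$ is the density of $\nu_u$ conditioned on that entry. Since $\|w\|^2\le2e^{\rho^2D}\le2e^{d/4}$, this density has variance at most $2e^{d/4}/J$. The two laws of $(X^m,c_i^m)$ given $u$ are therefore within total variation distance $\sqrt{e^{d/4}/J}$.

Choosing $i$ after seeing $X^m$ multiplies this bound by at most $D$. Now replace the experts by their surrogates one at a time. Any procedure that sees $u$, the tables and at most one entry of each $c^m$ distinguishes the two laws with advantage at most $MD\sqrt{e^{d/4}/J}$. By (1), this is at most $1/n$.

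**Regret.** Let round $t$ lie in phase $i$. Since $|\bar f|\ge u_i\bar f$,
$$\mathrm{Gap}_t\ge\frac1{2M}\sum_m(u_i-\hat y_t)\,c_i^m\,\mathbf 1\{m\text{ not queried before round }t\}.$$
Each summand lies in $[-2,2]$ and can be computed by a procedure of the above kind. Under the surrogate, an unread entry $c_i^m$ has conditional mean $\rho u_i$. At least $M/2$ experts are unqueried, so
$$\mathbb E\,\mathrm{Gap}_t\ge\frac\rho4\big(1-\mathbb E'[\hat y_tu_i]\big)-\frac2n .$$
By Lemma 4 and (2), the surrogate posterior mean $\hat u$ at the end of the run satisfies $\mathbb E'\|\hat u\|^2\le2\rho^2n\le D/4$. Thus $\mathbb E'[\hat y_tu_i]\le\mathbb E'|\hat u_i|$, and the right side averages to at most $1/2$ over $i$. The phases cover at least $T/2$ rounds. The expected regret is therefore at least $\frac T2(\frac\rho8-\frac2n)=\Omega(\rho T)$. ∎

## Appendix E. Imitation Learning: Proof of Theorem 5

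Generate each label from its own independent seed. By induction on $h$, the whole sequence $(x_{t,h})_{t\le T}$ is determined by the randomness and label seeds of copies $1,\dots,h-1$. Conditionally on these, copy $h$ faces a fixed context sequence. A union bound shows that, with probability at least $1-\delta$, every copy satisfies (5) and the label bound of Theorem 1.

**Regret bound.** Let $Q$ be the number of episodes in which the learner deviates from $\pi^\star$. At the first deviation in an episode, $x_{t,h}=x^\star_{t,h}$. Either this state is counted by $T_{\epsilon,h}$, or the action played has gap greater than $\epsilon$. By (5),
$$Q\le\sum_hT_{\epsilon,h}+\widetilde O\Big(\frac{\gamma^2}{\epsilon^2}\sum_h\Psi_h\Big).$$
Episodes without a deviation have zero regret, so $\mathrm{Reg}_T\le HQ$.

**Total number of queries.** Outside those $Q$ episodes, the learner visits exactly the comparator's states. Copy $h$ therefore sees at most $T_{\epsilon,h}+Q$ states with margin at most $\epsilon$. Summing the label bound of Theorem 1 over $h$ gives
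$$N_T=\widetilde O\Big(\sum_hT_{\epsilon,h}+HQ+\frac{\gamma^2}{\epsilon^2}\sum_h\Psi_h\mathfrak E_h(\epsilon')\Big).$$
Substituting the bound on $Q$ completes the proof. ∎
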